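# BREGMAN PROJECTION DYNAMICS FOR NON-LIPSCHITZ PSEUDOMONOTONE VARIATIONAL INEQUALITIES: AN EXACT CONDITION ON THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Bregman distances give well-posed dynamics for pseudomonotone variational inequalities in real Hilbert spaces. The kernels considered are strongly convex, with gradients that are Lipschitz on bounded sets. The answer is a series condition of Osgood type on the second differences of the gradient. If it holds, the Bregman projected flow of every demicontinuous pseudomonotone operator has exactly one maximal trajectory from each feasible point. The Bregman–Tseng iterates then approach this trajectory in norm, on compact time intervals, as the step sizes shrink. If the condition fails, then, after two Euclidean variables are adjoined, some bounded, uniformly continuous, pseudomonotone operator leads from one point to two different solutions, and the iterates are unstable for arbitrarily small steps. The condition holds for kernels with log-Lipschitz Hessians. It fails for every nonquadratic kernel that is homogeneous of degree two, and for every nonquadratic kernel $\int_0^1\phi(u)$ on $L^2(0,1)$ with $\phi$ strongly convex and $\phi'$ Lipschitz.

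**Keywords.** Bregman projection; Osgood condition; Projected dynamical system; Pseudomonotone operator; Tseng's extragradient method.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with normal cone $N_C$, and let $F:H\to H$. The variational inequality problem asks for $x\in C$ with
$$\langle F(x),y-x\rangle\ge0,\quad\forall y\in C.$$
We write $S(C,F)$ for its solution set.

Liu and Cho [1] study a split version of this problem, with two pseudomonotone operators that are only uniformly continuous. Each operator is handled by a Bregman form of Tseng's method [2, 3],
$$v_n=\Pi^f_C\nabla f^*\big(\nabla f(x_n)-\lambda_nF(x_n)\big),\qquad x_{n+1}=\nabla f^*\big(\nabla f(v_n)-\lambda_n(F(v_n)-F(x_n))\big).\tag{1.1}$$
Each of the two spaces has its own kernel, and the freedom to choose it is one of the advantages claimed for the method. We ask how far this freedom extends. For small steps, (1.1) is formally a discretization of
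$$\frac{d}{dt}\nabla f(x(t))+F(x(t))\in-N_C(x(t)).\tag{1.2}$$
For which kernels $f$ does (1.2) define a motion at all, and for which do the iterates follow it?

Continuity of $F$ is not enough, since Peano's theorem fails in infinite dimensions [4]. For $f=\frac12\|\cdot\|^2$, the system is well posed if $F$ is continuous and monotone [5], or Lipschitz [6]. Boţ et al. [7] analyze a continuous version of Tseng's method for pseudomonotone operators, again under a Lipschitz assumption. For gradients of quasiconvex functions, trajectories are related to Moreau's sweeping process [8, 9].

Less is known for other kernels. Alvarez et al. [10] treat gradient operators in $\mathbb R^d$ and kernels with locally Lipschitz Hessians. For monotone $F$, (1.2) is a doubly nonlinear equation of the kind studied by DiBenedetto and Showalter [11]. Their existence theory uses compactness, their uniqueness theory needs one operator to be linear and self-adjoint, and they show that uniqueness can fail in general. We know of no earlier necessary and sufficient condition on the kernel, even for monotone operators.

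We give such a condition. Throughout, a *kernel* is a strongly convex, Fréchet differentiable function $f:H\to\mathbb R$ whose gradient is Lipschitz on bounded sets. Put
$$\Theta_f(x,y)=\Big\|\nabla f(x)+\nabla f(y)-2\nabla f\Big(\frac{x+y}2\Big)\Big\|.$$
Call a sequence $(x_n,y_n)_{n\ge n_0}$ *resonant* if, with the convention $1/0=\infty$,
$$\sup_n2^n\|x_n-y_n\|<\infty,\qquad\sum_n\|x_{n+1}-x_n\|<\infty,\qquad\sum_n\frac{4^{-n}}{\Theta_f(x_n,y_n)}<\infty.\tag{1.3}$$
By analogy with the classical test [12], we call $f$ an *Osgood kernel* if it has no resonant sequence. Our results are as follows.

(i) For an Osgood kernel, (1.2) has a unique maximal trajectory from each point of $C$ whenever $F$ is demicontinuous and pseudomonotone on $C$. The iterates (1.1) follow it on compact time intervals under every rule that keeps the steps small enough. No compactness is assumed (Theorem 3.1).

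(ii) For every other kernel, uniqueness and the stability of (1.1) both fail on $H\times\mathbb R^2$, for some bounded, uniformly continuous, pseudomonotone operator (Theorem 3.2).

(iii) With Euclidean variables allowed, the same condition characterizes uniqueness for bounded, continuous, time-dependent monotone operators (Corollary 3.1). The obstruction therefore lies in the kernel.

(iv) Some very natural kernels violate the condition, and two Osgood kernels can have a direct sum that violates it (Section 4).

For a quadratic kernel $\Theta_f$ vanishes and (i) reduces to a comparison of clocks. The contribution of this paper is the exact role of the kernel.

Several tools are borrowed. We measure separation by a Burbea–Rao divergence [13], in the spirit of the relative entropy method [14]. Comparing orbits after a change of time is classical in orbital stability [15], and our staircase of clocks is the one used for the Fréchet distance [16]. Reading Tseng's step as a step along $F+N_C$ follows Solodov and Svaiter [17]. The counterexample imitates parametric resonance, and it interpolates by conjugating a maximum of quadratics, as in [18].

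Section 2 collects the preliminaries. Section 3 states the algorithm and proves the two theorems. Section 4 tests the condition on examples, and Section 5 concludes.

## 2. Preliminaries

An operator $F:H\to H$ is

(i) *pseudomonotone on $C$* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in C$;

(ii) *demicontinuous* if $x_n\to x$ implies $F(x_n)\rightharpoonup F(x)$.

A demicontinuous operator is locally bounded, and $v\mapsto\langle F(v),z-v\rangle$ is continuous for each $z$.

Let $f$ be a kernel with modulus of strong convexity $\sigma$. The following facts are standard [19]. The conjugate $f^*$ is differentiable, and $\nabla f^*=(\nabla f)^{-1}$ is $1/\sigma$-Lipschitz. With $\xi=\nabla f(x)$, the Bregman distance is
$$D_f(z,x)=f(z)+f^*(\xi)-\langle\xi,z\rangle\ge\tfrac\sigma2\|z-x\|^2.$$
The Bregman projection $v=\Pi_C^f\nabla f^*(\xi)$ is characterized by $v\in C$ and $\xi-\nabla f(v)\in N_C(v)$. It is a $1/\sigma$-Lipschitz function of $\xi$.

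A *trajectory* is a curve $x$ in $C$ such that $\nabla f\circ x$ is locally absolutely continuous and (1.2) holds almost everywhere. For points or curves $x,y$ we write $\xi=\nabla f(x)$ and $\eta=\nabla f(y)$, and we set
$$J(x,y)=f^*(\xi)+f^*(\eta)-2f^*\Big(\frac{\xi+\eta}2\Big)=\min_z\{D_f(z,x)+D_f(z,y)\}.$$
On a ball where $\nabla f$ is $L$-Lipschitz, the second expression gives
$$\tfrac\sigma4\|x-y\|^2\le J(x,y)\le\tfrac L2\|x-y\|^2.\tag{2.1}$$

**Lemma 2.1.** *If $\xi$ and $\eta$ are absolutely continuous, then almost everywhere*
$$\frac d{dt}J(x,y)\le\frac12\langle x-y,\dot\xi-\dot\eta\rangle+\frac{\|\dot\xi+\dot\eta\|}{2\sigma}\,\Theta_f(x,y).$$

*Proof.* Let $z=\nabla f^*(\frac{\xi+\eta}2)$. The derivative equals
$$\langle x-z,\dot\xi\rangle+\langle y-z,\dot\eta\rangle=\tfrac12\langle x-y,\dot\xi-\dot\eta\rangle+\langle\tfrac{x+y}2-z,\dot\xi+\dot\eta\rangle.$$
Since $\nabla f^*$ is $1/\sigma$-Lipschitz, $\|\frac{x+y}2-z\|\le\Theta_f(x,y)/(2\sigma)$. □

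**Lemma 2.2.** *Along a trajectory, almost everywhere and for every $z\in C$,*
$$\sigma\|\dot x\|^2\le\langle\dot\xi,\dot x\rangle=-\langle F(x),\dot x\rangle,\qquad\frac d{dt}D_f(z,x)\le\langle F(x),z-x\rangle.\tag{2.2}$$
*In particular, $\|\dot x\|\le\|F(x)\|/\sigma$.*

*Proof.* Let $\nu=-\dot\xi(t)-F(x(t))\in N_C(x(t))$. The function $s\mapsto\langle\nu,x(s)\rangle$ is maximal at $t$, so $\langle\nu,\dot x(t)\rangle=0$. Together with the strong monotonicity of $\nabla f$, this proves the first assertion. The second follows from $\frac d{dt}D_f(z,x)=\langle\dot\xi,x-z\rangle=\langle F(x)+\nu,z-x\rangle$. □

## 3. The Algorithm and Convergence Analysis

**Assumption 3.1.**

(A1) $C\subset H$ is nonempty, closed, and convex.

(A2) $f$ is a kernel on $H$ with modulus $\sigma$.

(A3) $F:H\to H$ is demicontinuous, and pseudomonotone on $C$.

**Algorithm 1**

*Step 1:* Choose $x_0\in H$. Set $t_0=0$ and $n=0$.

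*Step 2:* Choose $\lambda_n>0$ by any rule, and compute $v_n$ and $x_{n+1}$ from (1.1).

*Step 3:* Set $t_{n+1}=t_n+\lambda_n$ and $n:=n+1$, and return to Step 2.

The output is an *$h$-run from $\bar x$* if $\|x_0-\bar x\|\le h$ and $\lambda_n\le h$ for all $n$.

**Remark 3.1.** The Armijo rules of [1] produce steps of size at most $h$ when their first trial step is at most $h$. An operator given only on $C$ can be extended to $H$ by composing it with the metric projection.

The positive result needs three lemmas. The Osgood condition enters only through the first.

**Lemma 3.1.** *Let $f$ be an Osgood kernel, $\bar x\in H$, and $M>0$. There is $S_0>0$ such that, for every $\varepsilon>0$, some $\delta>0$ has the following property. If $u,w:[0,S]\to H$, with $S\le S_0$, are $M$-Lipschitz, start within $\delta$ of $\bar x$, and satisfy*
$$\frac d{d\tau}J(u,w)\le M\Theta_f(u,w)+\delta\quad\text{a.e.},\tag{3.1}$$
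*then $\|u-w\|\le\varepsilon$ on $[0,S]$.*

*Proof.* Suppose not. Then for each $k\ge1$ there is $\varepsilon_k>0$ for which the assertion fails with $S_0=2^{-k}$ and every $\delta$. Choose integers $n_1<n_2<\cdots$ with $4^{-n_k}\le\sigma\varepsilon_k^2/4$.

Fix $k$ and take a violating pair $u,w$ for a value $\delta\le\min\{2^{-k},4^{-n_{k+1}}\}$ so small that $J(u(0),w(0))<4^{-n_{k+1}}$. By (2.1), $J(u,w)$ exceeds $4^{-n_k}$ somewhere. For $n_k\le n\le n_{k+1}$, let $a_n$ be the first time at which $J(u,w)=4^{-n}$. For $n_k\le n<n_{k+1}$ we have $a_{n+1}<a_n$, and (3.1) gives
$$M\int_{a_{n+1}}^{a_n}\Theta_f(u,w)\,d\tau\ge4^{-n}-4^{-n-1}-\delta\ge\tfrac12\,4^{-n}.$$
So there is a time in $[a_{n+1},a_n]$ at which the value $(x_n,y_n)$ of $(u,w)$ satisfies
$$\frac{4^{-n}}{\Theta_f(x_n,y_n)}\le2M(a_n-a_{n+1}),\qquad\|x_n-y_n\|\le2\sigma^{-1/2}\,2^{-n}.$$
The second bound holds because $J\le4^{-n}$ up to time $a_n$.

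Over the block $n_k\le n<n_{k+1}$, the quotients sum to at most $2M2^{-k}$. The points $x_n$ lie in order along $u$, so their consecutive distances sum to at most $M2^{-k}$. They all lie within $(M+1)2^{-k}$ of $\bar x$. Joining the blocks produces a resonant sequence, which is a contradiction. □

A curve $x:[0,T]\to H$ is an *$(M,h)$-path* if $\xi=\nabla f\circ x$ is $M$-Lipschitz and, for almost every $t$, there is $v\in C$ with
$$\|v-x(t)\|\le h,\qquad-\dot\xi(t)\in[0,\infty)F(v)+N_C(v).$$

**Lemma 3.2.** *Let Assumption 3.1 hold with an Osgood kernel, and let $\bar x\in C$ and $M>0$. There is $T_0>0$ such that, for all $T\in(0,T_0]$ and $\rho,\varepsilon>0$, some $h>0$ has the following property. If $x,y$ are $(M,h)$-paths on $[0,T]$ starting within $h$ of $\bar x$, and $\|y(T)-\bar x\|\ge\rho$, then*
$$\operatorname{dist}\big(x(t),y([0,T])\big)\le\varepsilon\quad\text{for }0\le t\le T':=\min\{T,\sigma\rho/(2M)\}.$$

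*Proof.* For $v,w\in C$, pseudomonotonicity gives $\langle F(v),v-w\rangle\ge0$ or $\langle F(w),w-v\rangle\ge0$. Each inequality survives multiplication of the operator value by a nonnegative number and addition of a normal vector at the same point.

Divide $[0,T]$ into equal intervals of length $\ell\le h$, and let $s,t<T$ be grid points. Put $K=M(2+M/\sigma)$. The curves $x,y$ are $M/\sigma$-Lipschitz. Hence, for $s'\in[s,s+\ell]$ and $t'\in[t,t+\ell]$ outside fixed null sets,
$$\langle\dot\xi(s'),x(s')-y(t)\rangle\le Kh\qquad\text{or}\qquad\langle\dot\eta(t'),y(t')-x(s)\rangle\le Kh.$$
The first inequality does not involve $t'$, and the second does not involve $s'$. So either the first holds for almost every $s'$, or the second holds for almost every $t'$. In the former case we advance the clock of $x$ by $\ell$ and stop that of $y$. Otherwise we do the opposite.

Start at $(0,0)$ and continue until one clock reaches $T$. This gives nondecreasing $1$-Lipschitz clocks $\alpha,\beta:[0,S]\to[0,T]$, with $S\le2T$. By Lemma 2.1, the curves $u=x\circ\alpha$ and $w=y\circ\beta$ satisfy
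$$\frac d{d\tau}J(u,w)\le\frac M{2\sigma}\Theta_f(u,w)+\frac{Kh}2.$$
Apply Lemma 3.1 with the constant $M/\sigma$, and set $T_0=S_0/2$. For small $h$ we obtain $\|u-w\|\le\varepsilon$.

It remains to check that $\alpha(S)\ge T'$. We may assume $\varepsilon,h\le\rho/4$. If $\alpha(S)<T$, then $\beta(S)=T$, so $\|x(\alpha(S))-x(0)\|\ge\rho/2$. This gives $\alpha(S)\ge\sigma\rho/(2M)$. □

**Lemma 3.3.** *Let Assumption 3.1 hold, and let $F$ be bounded on a ball $B$ centered at $\bar x\in C$. There are $M,K,T_1>0$ such that, for small $h$, every $h$-run from $\bar x$ with $t_n\to\infty$ admits an $(M,Kh)$-path $x^h:[0,T_1]\to B$ with $x^h(0)=x_0$ and the following properties. If $t_n\le T_1$, then $x_n$ and $v_n$ lie in $B$, within $Kh$ of $x^h(t_n)$. If $i<j$, $t_j\le T_1$, and $z\in C$, then*
$$D_f(z,x_j)-D_f(z,x_i)\le\sum_{n=i}^{j-1}\lambda_n\langle F(v_n),z-v_n\rangle+Kh.\tag{3.2}$$

*Proof.* Write $\xi_n=\nabla f(x_n)$. The characterization of $v_n$ and (1.1) give
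$$\xi_n-\xi_{n+1}\in\lambda_nF(v_n)+N_C(v_n).\tag{3.3}$$
Set $v_{-1}=\bar x$, $\lambda_{-1}=h$, $\ell_n=(\lambda_{n-1}+\lambda_n)/2$, and $s_n=\ell_0+\dots+\ell_{n-1}$. Then $|s_n-t_n|\le h$. Let $K_0$ bound both $2\|F\|$ and the Lipschitz constant of $\nabla f$ on $B$. As long as the previously computed points lie in $B$,
$$\|\xi_n-\nabla f(v_{n-1})\|\le K_0\lambda_{n-1},\qquad\|x_n-v_{n-1}\|\le\frac{K_0h}\sigma,\qquad\|v_n-v_{n-1}\|\le\frac{2K_0\ell_n}\sigma.$$
The last bound uses $v_{n-1}=\Pi_C^f\nabla f^*(\nabla f(v_{n-1}))$. By induction, all points stay in $B$ while $s_n\le2T_1$, for some $T_1>0$ independent of small $h$. On this range, the same estimates give $\|\xi_{n+1}-\xi_n\|\le M\ell_n$, with $M$ independent of $h$.

Interpolate the values $\xi_n$ linearly at the nodes $s_n$, and apply $\nabla f^*$ to obtain $x^h$. After decreasing $T_1$ if necessary, (3.3) and these estimates prove everything except (3.2). For that, convexity of $f^*$ and (3.3) yield
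$$D_f(z,x_{n+1})-D_f(z,x_n)\le\langle\xi_{n+1}-\xi_n,x_{n+1}-z\rangle\le\lambda_n\langle F(v_n),z-v_n\rangle+\frac{MK_0}\sigma h\ell_n,$$
and we sum over $n$. □

We can now prove the first main result.

**Theorem 3.1.** *Let Assumption 3.1 hold, let $f$ be an Osgood kernel, and let $\bar x\in C$.*

(i) *There is exactly one maximal trajectory $x:[0,T_{\max})\to C$ with $x(0)=\bar x$, and $T_{\max}>0$. If $F$ is uniformly continuous, then $T_{\max}=\infty$.*

(ii) *For all $T<T_{\max}$ and $\varepsilon>0$, there is $h>0$ such that every $h$-run from $\bar x$ satisfies $\|x_n-x(t_n)\|\le\varepsilon$ whenever $t_n\le T$.*

*Proof.* It suffices to consider runs with $t_n\to\infty$, because the steps after any given index can be replaced by $h$. We first prove a local statement: on some interval $[0,T']$ there is exactly one trajectory from $\bar x$, and the paths $x^{h_k}$ of any sequence of $h_k$-runs from $\bar x$, with $h_k\to0$, converge to it uniformly.

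**Case 1.** Let $\bar x\in S(C,F)$. The constant curve is a trajectory, and pseudomonotonicity gives $\langle F(v),\bar x-v\rangle\le0$ on $C$. Take $z=\bar x$. Then (2.2) proves uniqueness, and (3.2) proves convergence.

**Case 2.** Let $\bar x\notin S(C,F)$. There are $z\in C$, $c>0$, and a ball $B$ centered at $\bar x$ on which $F$ is bounded and $\langle F(v),z-v\rangle\le-c$. The function $V=D_f(z,\cdot)$ is Lipschitz on $B$.

*Existence.* Fix $T\le\min\{T_0,T_1\}$, with the constants of Lemmas 3.2 and 3.3. By (3.2),
$$V(x^h(T))\le V(\bar x)-cT+O(h).$$
Hence $\|x^h(T)-\bar x\|\ge\rho$ for a fixed $\rho>0$ and all small $h$. Given $\varepsilon>0$, Lemma 3.2 provides an index $l$ such that, for all $k\ge l$, the set $x^{h_k}([0,T'])$ lies within $\varepsilon$ of the compact set $x^{h_l}([0,T])$. Here $T'$ depends neither on $\varepsilon$ nor on the runs. Thus $\bigcup_kx^{h_k}([0,T'])$ is totally bounded.

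By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging uniformly to a Lipschitz curve $x$. This curve lies in $C$ because $v_n\in C$. Passing to the limit in the Riemann sums (3.2) gives
$$D_f(z',x(b))-D_f(z',x(a))\le\int_a^b\langle F(x),z'-x\rangle\,dt,\qquad z'\in C,\ 0\le a\le b\le T'.$$
The integrand is continuous. Wherever $\dot\xi$ exists, differentiation therefore gives $\langle\dot\xi+F(x),z'-x\rangle\ge0$ for all $z'\in C$. So $x$ is a trajectory.

*Uniqueness.* Let $x,y$ be trajectories from $\bar x$. By Lemma 2.2, on a short interval they stay in $B$ and are $(M',h)$-paths for one $M'$ and every $h>0$. Moreover, $V$ decreases along each at rate at least $c$. Lemma 3.2, with $\varepsilon\to0$, shows that an initial arc of $x$ lies in the range of $y$. On this arc $x=y\circ\gamma$, where $\gamma=(V\circ y)^{-1}\circ V\circ x$ is increasing and bi-Lipschitz, and $\gamma(0)=0$.

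Almost everywhere, $\dot x=\gamma'\dot y(\gamma)$ and $\dot\xi=\gamma'\dot\eta(\gamma)$. The identity in (2.2), applied to both curves, gives
$$(\gamma')^2\langle\dot\eta(\gamma),\dot y(\gamma)\rangle=\gamma'\langle\dot\eta(\gamma),\dot y(\gamma)\rangle.$$
The decrease of $V$ forces $\dot y\ne0$, so this inner product is positive. Hence $\gamma'=1$ and $x=y$ near $0$.

Together with Case 1, this proves local uniqueness from every point of $C$. Any two trajectories with the same initial point therefore agree wherever both are defined. All subsequential limits above coincide, and the local statement follows.

The existence of a unique maximal trajectory is now immediate. A uniformly continuous $F$ grows at most linearly. If $T_{\max}$ were finite in that case, Lemma 2.2 and Gronwall's inequality would make $x$ Lipschitz on $[0,T_{\max})$, and we could continue it from its limit. This proves (i).

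For (ii), take any sequence of $h_k$-runs from $\bar x$ with $h_k\to0$. Let $t^*$ be the supremum of the times $t\in[0,T_{\max})$ for which
$$\max_{n:\ t_n^k\le t}\|x^k_n-x(t^k_n)\|\to0.$$
Suppose that $t^*<T_{\max}$. A diagonal choice gives indices $n_k$ such that $t^k_{n_k}\to t^*$ and the errors up to $n_k$ tend to zero. Restarted at $n_k$, the runs are $h_k'$-runs from $x(t^*)$ with $h_k'\to0$. The local statement at $x(t^*)$ extends the convergence beyond $t^*$, a contradiction. □

We turn to the converse. Write $b=\nabla f^*$, $\Lambda=\max\{1,1/\sigma\}$, and
$$Q(m,k)=f^*(m+k)+f^*(m-k)-2f^*(m),\qquad0\le Q(m,k)\le\Lambda\|k\|^2.$$
The next lemma shows that one large second difference of $b$ can be used to increase $Q$ at all sufficiently small scales.

**Lemma 3.4.** *Let $\|w\|\le r$, $d=\|b(m+w)+b(m-w)-2b(m)\|$, and $0<\rho\le\min\{r,d/(4\Lambda)\}$. There are points $m',m''$ within $3r$ of $m$, with $\|m''-m'\|\le r$, and a vector $k$ with $\|k\|\le\rho$, such that*
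$$Q(m'',k)-Q(m',k)\ge\frac{d\rho^2}{8r}.$$

*Proof.* Let $g=f^*(\cdot+w)-f^*$. Then $\nabla g$ is $2\Lambda$-Lipschitz, and $\nabla g(m)-\nabla g(m-w)=de$ for a unit vector $e$. For $G=g(\cdot+\rho e)-g$, it follows that
$$G(m)-G(m-w)\ge d\rho-2\Lambda\rho^2\ge d\rho/2.$$
Put $N=\lceil r/\rho\rceil\le2r/\rho$ and $u=w/N$, so that $\|u\|\le\rho$. By telescoping, $G(\zeta+u)-G(\zeta)\ge d\rho^2/(4r)$ for some $\zeta\in[m-w,m]$. With $c=\zeta+(u+\rho e)/2$ and $k_\pm=(u\pm\rho e)/2$, we have the identity
$$G(\zeta+u)-G(\zeta)=\big[Q(c+w,k_+)-Q(c,k_+)\big]-\big[Q(c+w,k_-)-Q(c,k_-)\big].$$
One bracket has absolute value at least $d\rho^2/(8r)$. Take the corresponding $k_\pm$, and take $c$ and $c+w$ in the appropriate order. □

For a Hilbert space $E$, let $f_E(x,z)=f(x)+\frac12\|z\|^2$ on $H\times E$.

**Theorem 3.2.** *Let $f$ be a kernel that is not an Osgood kernel. Equip $H\times\mathbb R^2$ with the kernel $f_{\mathbb R^2}$. There are a bounded, uniformly continuous operator $F$, pseudomonotone on the whole space, a closed half-space $C$, a point $\bar U\in C$, and $T,c>0$ with the following properties.*

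(i) *Two trajectories start at $\bar U$, differ at every positive time, and arrive at two different points of $S(C,F)$ at time $T$.*

(ii) *For every $h>0$, there are two $h$-runs from $\bar U$, with the same constant step size, whose $n$th iterates are at least $c$ apart for some $n$ with $t_n\le T$.*

*Proof.* We first construct the two curves, and then an operator that generates them.

**Step 1: a curve of finite length.** Let $(x_n,y_n)$ be resonant, and define $m_n,w_n$ by $m_n+w_n=\nabla f(x_n)$ and $m_n-w_n=\nabla f(y_n)$. If $L$ is a Lipschitz constant of $\nabla f$ on a sufficiently large ball, then
$$d_n:=\|b(m_n+w_n)+b(m_n-w_n)-2b(m_n)\|=2\Big\|\frac{x_n+y_n}2-b(m_n)\Big\|\ge\frac{\Theta_f(x_n,y_n)}L.$$
After shifting the index and discarding finitely many terms, we therefore have, for $n\ge n_0$,
$$\|w_n\|\le2^{-n},\qquad d_n\ge4\Lambda4^{-n},\qquad\sum_n\|m_{n+1}-m_n\|<\infty,\qquad\sum_n\frac{4^{-n}}{d_n}<\infty.\tag{3.4}$$
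Apply Lemma 3.4 at $m_n$ with $r=2^{-n}$ and $\rho=4^{-n}$. In $H\times H$, form the polygonal loop
$$(m_n,0)\to(m',0)\to(m',k)\to(m'',k)\to(m'',0)\to(m_n,0).$$
Its length is at most $9\cdot2^{-n}$. The form $\langle\nabla_mQ,dm\rangle$ vanishes on every side except the third. Its integral over the loop is thus at least $d_n2^n16^{-n}/8$, and its integral over any initial part is at least $-\Lambda16^{-n}$.

*Stage $n$* consists of $N_n=\lceil512\Lambda2^{-n}/d_n\rceil$ turns around this loop, followed, if $n>n_0$, by the segment to $(m_{n-1},0)$. The integral over the stage is at least $64\Lambda16^{-n}$. The loops in the stage have total length at most
$$4608\Lambda\,4^{-n}/d_n+9\cdot2^{-n}.$$
Run the stages in the order $\dots,n_0+2,n_0+1,n_0$. By (3.4), the result is a curve of finite length starting at $(\lim m_n,0)$.

Put $\theta=1/(10\Lambda)$. The sides have summable lengths $l_j$, so we can assign them summable positive durations $\tau_j$ with $l_j/\tau_j\to0$. Traverse each side using one fixed smooth increasing profile that is flat at both ends. Add a final resting period, and slow the whole motion by a constant factor. We obtain $(m,k)\in C^1([0,T])$, smooth on $(0,T]$ and constant near $T$, with
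$$\dot m(0)=\dot k(0)=0,\qquad(1+\sqrt\Lambda)(\|\dot m\|+\|\dot k\|)\le\theta/2.$$

Let $W(t)=\int_0^t\langle\nabla_mQ(m,k),\dot m\rangle\,ds$. Every completed loop contributes a positive amount, and stage $n+1$ contributes at least $4\Lambda16^{-n}$. So $W\ge3\Lambda16^{-n}$ during stage $n$. Consequently,
$$W>0\quad\text{and}\quad W\ge3\Lambda\|k\|^2\ge3Q(m,k)\qquad\text{on }(0,T].\tag{3.5}$$

**Step 2: two separating curves in $H\times\mathbb R$.** Choose a smooth function $\varepsilon$ on $(0,T]$, positive on $(0,T)$ and zero at $T$, with
$$\varepsilon(t)\le\min\Big\{\frac1{3T}\min_{[t,T]}W,\ \frac{\theta t}T\sqrt{W(t)/3}\Big\}.$$
Then $\int_0^t\varepsilon\le W(t)/3$. Define
$$\Delta=b(m+k)-b(m-k),\qquad a(t)=2\Big(W(t)-Q(m(t),k(t))-\int_0^t\varepsilon\Big)^{1/2}.$$
By (3.5), $a\ge2\sqrt{W/3}>0$ and $\|\Delta\|\le2\Lambda\|k\|\le\sqrt\Lambda\,a$ on $(0,T]$. Also $a(0)=0$. Since $\nabla_kQ=\Delta$,
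$$a\dot a=-2\langle\dot k,\Delta\rangle-2\varepsilon.\tag{3.6}$$
Define real functions $z_\pm$ by
$$z_\pm(0)=0,\qquad\dot z_\pm=-\frac{\langle\dot m\pm\dot k,\Delta\rangle\pm\varepsilon}a.$$
We have $|\dot z_\pm|\le\sqrt\Lambda\|\dot m\pm\dot k\|+\theta t/(2T)$, and (3.6) gives $z_+-z_-=a$. Put
$$X_\pm=(b(m\pm k),z_\pm),\qquad p_\pm=-(\dot m\pm\dot k,\dot z_\pm)=-\frac d{dt}\nabla f_{\mathbb R}(X_\pm).$$
The curves $X_\pm$ are $\Lambda\theta$-Lipschitz, agree at $0$, and differ on $(0,T]$. The functions $p_\pm$ are continuous, bounded by $\theta$, locally Lipschitz on $(0,T]$, and zero at $0$ and $T$. By construction,
$$\langle p_+,X_+-X_-\rangle=\langle p_-,X_--X_+\rangle=\varepsilon.\tag{3.7}$$

**Step 3: a moving convex function.** Near $T$ we have $\|p_+-p_-\|=2\varepsilon/a$, and $\varepsilon$ is positive on $(0,T)$. We can therefore choose a $1$-Lipschitz function $\mu$ with $\mu(0)=0$, positive on $(0,T]$, and so small that
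$$\mu\|p_+-p_-\|^2\le\varepsilon,\qquad\mu\|\dot p_\pm\|\le1\ \text{ a.e.}\tag{3.8}$$
Let $R(t)=\theta t/T+\max_{s\le t}\max_\pm\|p_\pm(s)\|$. This function is continuous and increasing, with $R(0)=0$ and $R\le2\theta$. For $X,p\in H\times\mathbb R$, set
$$\chi(t,p)=\max_\pm\Big\{\langle p,X_\pm(t)\rangle+\frac{\mu(t)}2\|p-p_\pm(t)\|^2\Big\},\qquad\varphi(t,X)=\max_{\|p\|\le R(t)}\{\langle p,X\rangle-\chi(t,p)\}.$$
For $t>0$ the objective is strongly concave, so it has a unique maximizer $P(t,X)$. For $t\le0$ put $\varphi=0$ and $P=0$, and for $t\ge T$ keep the values at $T$. Each $\varphi(t,\cdot)$ is convex and $2\theta$-Lipschitz, and $P(t,X)$ is a subgradient at $X$. We need three more properties.

First, $\langle p,X_\pm\rangle-\chi(t,p)\le-\frac\mu2\|p-p_\pm\|^2$. By (3.7) and (3.8), equality holds at $p=p_\pm$. Hence
$$\varphi(t,X_\pm(t))=0,\qquad P(t,X_\pm(t))=p_\pm(t).\tag{3.9}$$

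Second, for $\|p\|\le2\theta$ we have $|\partial_t\chi|\le2\Lambda\theta^2+\frac92\theta^2+3\theta\le\frac12$ almost everywhere. Since $R$ is continuous and increasing, $\varphi$ is continuous and
$$\varphi(t',X)\ge\varphi(t,X)-\tfrac12(t'-t),\qquad t'\ge t.\tag{3.10}$$

Third, $P$ is uniformly continuous in $(t,X)$. Fix $t_0>0$. For $t\in[t_0,T]$, the vector $P(t,X)/R(t)$ maximizes
$$q\mapsto\langle q,X\rangle-\chi(t,R(t)q)/R(t)$$
on the unit ball. These functions have a common modulus $c_0>0$ of strong concavity, and they depend uniformly continuously on $(t,X)$ in the supremum norm. If two of them differ by at most $\delta$, their maximizers differ by at most $\sqrt{2\delta/c_0}$. For $t\le t_0$ we have $\|P\|\le R(t_0)$, which tends to zero with $t_0$. This proves the claim.

**Step 4: the operator.** By (3.10), the map $t\mapsto t+\varphi(t,X)$ increases at rate at least $\frac12$. The equation
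$$\tau+\varphi(\tau,X)=s$$
thus defines a Lipschitz function $\tau$ of $U=(X,s)\in H\times\mathbb R^2$. Set
$$F(U)=\big(P(\tau(U),X),\,-1\big),\qquad C=\{(X,s):s\le T\}.$$
The operator $F$ is bounded and uniformly continuous. Let $U=(X,s)$ and $U'=(X',s')$, with $\tau=\tau(U)$ and $\tau'=\tau(U')$. The subgradient inequality gives
$$\langle F(U),U'-U\rangle\le\varphi(\tau,X')-\varphi(\tau,X)-s'+s=\tau+\varphi(\tau,X')-s'.$$
The right side has the sign of $\tau-\tau'$. If the left side is nonnegative, then $\tau\ge\tau'$. Exchanging $U$ and $U'$ in the same inequality then gives $\langle F(U'),U-U'\rangle\le0$. So $F$ is pseudomonotone.

Let $U_\pm(t)=(X_\pm(t),t)$. By (3.9), $\tau(U_\pm(t))=t$ and
$$F(U_\pm)=(p_\pm,-1)=-\frac d{dt}\nabla f_{\mathbb R^2}(U_\pm).$$
Both curves are therefore trajectories from $\bar U=U_\pm(0)$. At time $T$ we have $F(U_\pm(T))=(0,-1)$ and $s=T$, so both endpoints belong to $S(C,F)$. Continuing the curves as constants proves (i).

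**Step 5: the iterates.** For $0<t<T$ we have $\|p_\pm\|<R$ and $\frac\mu2\|p_+-p_-\|^2<\varepsilon$. Thus, near $p_\pm$, the norm constraint is inactive and only one branch of $\chi$ is active. It follows that
$$P(t',X)=p_\pm(t')+\frac{X-X_\pm(t')}{\mu(t')}$$
for $(t',X)$ near $(t,X_\pm(t))$. Hence $F$ is Lipschitz near each point $U_\pm(t)$ with $0<t<T$, and these points are interior to $C$.

Near such points, Algorithm 1 reads $\xi_{n+1}=\xi_n-\lambda_n\Phi(\xi_n-\lambda_n\Phi(\xi_n))$, where $\Phi=F\circ\nabla f_{\mathbb R^2}^*$ is locally Lipschitz. This is Euler's scheme for $\dot\xi=-\Phi(\xi)$ up to a local error $O(\lambda_n^2)$, so it converges along compact arcs by the discrete Gronwall inequality.

Given $h$, choose $t_0\in(0,T/2)$ with $\|U_\pm(t_0)-\bar U\|\le h$. Start at $U_\pm(t_0)$ with the step $(T/2-t_0)/n$. As $n\to\infty$, the $n$th iterates tend to $U_\pm(T/2)$. This proves (ii) with $c=a(T/2)/2$. □

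**Corollary 3.1.** *For a kernel $f$ on $H$, the following statements are equivalent.*

(a) *$f$ is an Osgood kernel.*

(b) *For every Hilbert space $E$ and all $C,F$ in $H\times E$ satisfying (A1) and (A3), system (1.2) with kernel $f_E$ has exactly one maximal trajectory from each point of $C$.*

(c) *Trajectories for $f_{\mathbb R^2}$ are unique whenever $C$ is a half-space and $F$ is bounded, uniformly continuous, and pseudomonotone.*

(d) *For every $E$ and every bounded continuous $G(t,x)$ that is monotone in $x\in H\times E$, solutions of $\frac d{dt}\nabla f_E(x)=-G(t,x)$ are determined by their initial values.*

*Proof.* Since $\Theta_{f_E}((x,z),(y,z'))=\Theta_f(x,y)$, condition (a) passes to $f_E$. Theorem 3.1 then gives (b), which implies (c). Theorem 3.2 shows that (c) implies (a).

Two solutions in (d) are Lipschitz. By monotonicity and Lemma 2.1, they satisfy (3.1) for some $M$ and every $\delta>0$. Under (a), Lemma 3.1 shows that they agree for a while after any time at which they agree. So (a) implies (d). If (a) fails, the curves $X_\pm$ violate (d) with $E=\mathbb R$ and $G=P$. □

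**Remark 3.2.** (i) The auxiliary variables cannot be dropped in general. On $H=\mathbb R$, trajectories are unique for every kernel, by Case 1 at solutions and by separation of variables elsewhere.

(ii) In Theorem 3.2, the operator $F/\|F\|$ has the same two trajectories up to changes of time. It has constant norm, so it also satisfies the weak lower semicontinuity requirement in [1, (A4)].

(iii) Our results concern the steps (1.1) on bounded time intervals. They neither use nor contradict the asymptotic theorem for the anchored split iteration in [1]. Theorem 3.1 does not extend to sums of two pseudomonotone operators, even for the Euclidean kernel. For $F_1=(1,0)$ and $F_2=(0,1+\sqrt{|x_1-x_2|})$, the difference $d=x_1-x_2$ obeys $\dot d=\sqrt{|d|}$ along the flow of $-(F_1+F_2)$.

## 4. Examples

**Example 4.1 (smooth kernels).** Suppose that, near each point, the Hessian of a kernel $f$ has a nondecreasing modulus of continuity $\omega$ with $\int_{0+}dr/\omega(r)=\infty$. A resonant sequence would converge, and near its limit $\Theta_f(x,y)\le\|x-y\|\,\omega(\|x-y\|)$. The last series in (1.3) would then dominate a multiple of a tail of $\sum2^{-n}/\omega(K2^{-n})$, which diverges. So $f$ is an Osgood kernel. This covers locally Lipschitz Hessians and the modulus $r\log(1/r)$.

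On $\mathbb R^d$, the kernel $\frac12\|x\|^2+\sum_i|x_i|^p$ is therefore Osgood for $p\ge3$. For $2<p<3$ it is not, because $\Theta_f(0,2^{-n}e_1)$ is a positive multiple of $2^{-n(p-1)}$.

**Example 4.2 (integral kernels).** Let $f(u)=\int_0^1\phi(u(s))\,ds$ on $L^2(0,1)$, where $\phi$ is strongly convex and $\phi'$ is Lipschitz. If $\phi$ is not quadratic, there are $\alpha,\beta$ with
$$\kappa=\big|\phi'(\alpha)+\phi'(\beta)-2\phi'(\tfrac{\alpha+\beta}2)\big|>0.$$
Take $x_n\equiv\alpha$ and $y_n=\alpha+(\beta-\alpha)\mathbf 1_{(0,4^{-n})}$. Then $\|x_n-y_n\|=|\beta-\alpha|2^{-n}$ and $\Theta_f(x_n,y_n)=\kappa2^{-n}$, so the sequence is resonant. Thus $f$ is an Osgood kernel only when $\phi$ is quadratic, however smooth $\phi$ may be.

**Example 4.3 (squared norms).** Let a nonquadratic kernel $f$ be positively homogeneous of degree two. Then $\Theta_f(x,y)>0$ for some $x,y$, and $(2^{-n}x,2^{-n}y)$ is resonant.

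The commonly used function $\frac12\|x\|_p^2$ on $\mathbb R^d$, with $1<p<2$ and $d\ge2$, is strongly convex but has a non-Lipschitz gradient. The conclusions of Theorem 3.2 hold for it too. Indeed, that proof uses the Lipschitz property of $\nabla f$ only to obtain (3.4). Here $b$ is positively homogeneous of degree one and not affine, so (3.4) holds with $(m_n,w_n)=2^{-n}(m,w)$ for suitable $m,w$.

**Example 4.4 (the borderline, and two kernels).** For a nonincreasing integrable function $A\ge0$ on $(0,\infty)$, define a kernel on $\mathbb R$ by $f_A''(x)=1+\int_0^{|x|}A$. Its Hessian has modulus $\omega_A(r)=\int_0^rA$, and
$$\Theta_{f_A}(0,2r)=\int_0^r\big(f_A''(s+r)-f_A''(s)\big)\,ds\ge r^2A(2r).\tag{4.1}$$
Take $A(s)=(\log^+(1/s))^\gamma$ with $\gamma>0$. By Example 4.1 and (4.1), $f_A$ is an Osgood kernel exactly when $\gamma\le1$.

Split problems involve two kernels, and on the product space these cannot be tested separately. Let $N_0=2$ and $N_{j+1}=N_j+N_j^2$. For $N_j\le n<N_{j+1}$, put $(A_n,B_n)=(N_j^2,n^2)$ if $j$ is even, and $(A_n,B_n)=(n^2,N_j^2)$ if $j$ is odd. Let $A=A_n$ and $B=B_n$ on $(2^{-n-1},2^{-n}]$, and let both vanish beyond $1/4$.

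For $n$ in the first half of an even block,
$$2^n\omega_A(2^{-n})\le\sum_{i\ge0}2^{-i}A_{n+i}=O(N_j^2).$$
Each even block therefore contributes at least a fixed positive amount to $\int_{0+}dr/\omega_A$. The odd blocks do the same for $\omega_B$. So $f_A$ and $f_B$ are Osgood kernels. However, $\max\{A_n,B_n\}=n^2$. By (4.1), the pairs $(0,0)$, $(2^{-n},2^{-n})$ form a resonant sequence for $f_A(x)+f_B(y)$.

## 5. Conclusion

For strongly convex kernels with gradients that are Lipschitz on bounded sets, and with auxiliary Euclidean variables allowed, condition (1.3) decides whether Bregman projection dynamics are well posed for all demicontinuous pseudomonotone operators. It also decides whether the Bregman–Tseng iterates are stable in the limit of small steps. Two questions are left open. The first is whether existence, as well as uniqueness, can fail for a resonant kernel in infinite dimensions. The second is whether the condition remains necessary for operators that are both monotone and independent of time.
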